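# Recursive Nearest Neighbor Discrimination without Counters

Claude

*Autonomous unpublished manuscript*

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,M\}$. We study rules that classify a given point in one pass through an i.i.d. sample, using finitely many states, no clock, and a fixed number of stored observations whose distances to the point can only be compared. Ties are broken at random. One such rule keeps a single observation, replaces it when a nearer one of the same class arrives, and discards both when a nearer one of another class arrives. This rule is shown to be Bayes risk consistent for all distributions. For two classes, no rule with one stored observation is strongly consistent for all distributions, and under a Lipschitz-type condition the best worst-case excess error over sample sizes $n\ge N$ is of exact order $1/\log N$. Finally, a two-class rule with two stored observations is constructed that is strongly consistent for all distributions. When $d\ge2$ and one constant is matched to the smoothness bound, it attains the unrestricted minimax rate $N^{-1/(d+2)}$.

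*Key words and phrases:* Consistency, recursive discrimination, nearest neighbors, records, finite memory, lower bounds.

## 1. Introduction and Summary

A recursive rule is useful because it can forget most of its data. Devroye and Wise (1980) showed that this is compatible with distribution-free consistency. They cut the sample into blocks of growing length and take a weighted vote among the blockwise nearest neighbors. Their rule must still record its position in the block and the vote totals, and these counters grow with the sample. In this paper we show that the counters can be removed altogether, and we determine what this costs.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., let $\mu$ be the law of $X$, and fix any norm on $\mathbb R^d$. As in Devroye and Wise, the point $x$ to be classified is given before the data are read. Each observation carries an independent uniform variable $Z_i$, and *nearer* refers to the lexicographic order of the pairs $(\|X_i-x\|,Z_i)$. The $Z_i$ are not needed if $\mu$ has a density.

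An *$r$-register rule* has a finite set of states, each labeled with a class, and $r$ registers, each able to hold one observation. The registers are initially empty, and an empty register counts as infinitely far away. When an observation arrives, the rule learns its class and, for each register, whether the new observation is nearer than the stored one. From this information and its present state alone, it chooses the next state and the registers into which the new observation is written. The choice may be randomized, but it does not depend on time or on $x$. A register holds real numbers, so the restriction is on how memory is used and not on its size in bits.

Let $g_N(x)$ be the label of the state after $N$ observations, and let $L_N$ be the probability of error given the data and all auxiliary randomness. With $p_y(x)=P\{Y=y\mid X=x\}$ and $L^*$ the Bayes risk,

$$L_N-L^*=\int\Big(\max_y p_y(x)-p_{g_N(x)}(x)\Big)\,\mu(dx).\tag{1}$$

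Let $q_y(k,x)$ be the probability that the nearest of $k$ observations has class $y$. Rates will be stated for the family $\mathcal P_\Lambda$, $\Lambda>0$, of two-class distributions satisfying

$$|q_1(k,x)-p_1(x)|\le\Lambda k^{-1/d}\qquad\text{for all $k$ and $\mu$-almost all $x$.}\tag{2}$$

If $X$ takes values in $[0,1]^d$ with a density bounded away from zero and $p_1$ is Lipschitz, then (2) holds with $\Lambda$ proportional to the Lipschitz constant. Hence no rule of any kind has worst-case excess error of smaller order than $N^{-1/(d+2)}$ on $\mathcal P_\Lambda$ (Yang, 1999).

The $k$-nearest neighbor rule is a $k$-register rule, but for fixed $k$ it is not consistent for all distributions (Cover and Hart, 1967; Stone, 1977). The consistent variants known to us let something grow: the number of neighbors, the number of prototypes (Kontorovich and Weiss, 2014), or the number of blocks, as in the minimax optimal rules of Ryu and Kim (2022). The Hilbert kernel estimate (Devroye, Györfi, and Krzyżak, 1998) has no tuning sequence, but it accumulates real-valued sums and assumes a density.

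Rules without registers are finite automata, and cannot be consistent even when $Y$ is independent of $X$ (Hellman and Cover, 1970). Cover (1969) overcame this for coin tossing by allowing an external clock. Berg, Ordentlich, and Shayevitz (2023) survey the later work. Memory consisting of stored items that can only be compared goes back to the secretary problem of Rubin and Samuels (1977); see also Kaminski and Francez (1994). We know of no earlier consistent discrimination rule of this type.

In Section 2 a one-register rule is shown to satisfy $E\{L_N\}\to L^*$ for all distributions and all $M$. Sections 3 and 4 concern two classes. With one register, the rate $1/\log N$ cannot be improved and distribution-free strong consistency is impossible. A second register gives strong consistency and, for $d\ge 2$ and known $\Lambda$, the minimax rate on $\mathcal P_\Lambda$.

## 2. Convergence with One Register

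**Rule I.** If nothing is stored, store the new observation. Otherwise ignore the new observation unless it is nearer than the stored one. If it is nearer and has the same class, it replaces the stored one. If it is nearer and has a different class, discard both. The decision is the class of the stored observation, or class 1 if there is none.

This is a one-register rule with $M+1$ states, one of which means that the register is to be disregarded. Put

$$\varepsilon_k=\int\max_y|q_y(k,x)-p_y(x)|\,\mu(dx).$$

**Theorem 1.** *For Rule I, every distribution of $(X,Y)$, and every $N\ge2$,*

$$E\{L_N\}-L^*\le\frac{C_M}{\log N}\Big(1+\sum_{k=1}^N\frac{\varepsilon_k}{k}\Big),\tag{3}$$

*where $C_M$ depends only on $M$. In particular, $E\{L_N\}\to L^*$ for all distributions, and $E\{L_N\}-L^*=O(1/\log N)$ uniformly on $\mathcal P_\Lambda$.*

*Remarks.* (i) No votes are added. The probability that class $y$ holds the register for more than $t$ steps is roughly $t^{p_y(x)-1}$, and at a late time the register is most likely held by the class with the heaviest tail.

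(ii) Cancellation of two unlike items is familiar from the majority algorithm of Boyer and Moore (1991), which needs a counter. Identity (4) below has the same form as the classical identities of fluctuation theory (Spitzer, 1956).

*Proof of Theorem 1.* Fix $x$ and drop it from the notation. Put $\rho_i=\|X_i-x\|$ and define the *rank*

$$U_i=\mu\{w:\|w-x\|<\rho_i\}+Z_i\,\mu\{w:\|w-x\|=\rho_i\}.$$

The ranks are independent and uniform on $(0,1)$, and almost surely the nearer of two observations has the smaller rank. With $\eta_y(u)=P\{Y_1=y\mid U_1=u\}$,

$$q_y(k)=k\int_0^1\eta_y(u)(1-u)^{k-1}\,du.$$

The following fact is standard (cf. Devroye, 1981).

**Lemma 1.** *For $\mu$-almost all $x$, $q_y(k)\to p_y$ for every $y$.*

*Proof of Lemma 1.* The probability $P\{Y_1=y\mid U_1\le u\}$ is a convex combination of the $\mu$-averages of $p_y(\cdot)$ over an open and a closed ball centered at $x$. Their common radius tends to zero with $u$ if $x$ is in the support of $\mu$. By the Besicovitch differentiation theorem, this probability tends to $p_y(x)$ for almost all $x$. The density $k(1-u)^{k-1}$ is a mixture of uniform densities on intervals $(0,v)$, and the mixing law concentrates at $v=0$ as $k\to\infty$. Q.E.D.

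Thus $\varepsilon_k\to0$, and it suffices to prove (3). Put

$$p=\max_y p_y\ge\frac1M,\qquad D=\sum_{k=1}^N\frac1k\max_y|q_y(k)-p_y|,\qquad \Gamma=6Me^{D+1}.$$

Call an observation a *record* if it is nearer than all its predecessors. Let $S_y(t)$ be the probability that all records among the first $t$ observations have class $y$, with $S_y(0)=1$. A record of class $y$ and rank $u$, together with the nonrecords that follow it, contributes a factor $\zeta\eta_y(u)\,du/(1-\zeta(1-u))$ to the generating function. Integration over decreasing sequences of record ranks gives, for $0\le\zeta<1$,

$$\sum_{t\ge0}S_y(t)\zeta^t=\exp\int_0^1\frac{\zeta\eta_y(u)\,du}{1-\zeta(1-u)}=\exp\sum_{k\ge1}\frac{q_y(k)\zeta^k}{k}.\tag{4}$$

Let $\Sigma_y(t)=\sum_{j=0}^tS_y(j)$, and let $1\le t\le N$. Terms with $k>t$ in (4) do not affect $\Sigma_y(t)$. Deleting them and putting $\zeta=1$, and then using that $S_y$ is nonincreasing, we obtain

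$$\Sigma_y(t)\le e^{D+1}t^{p_y},\qquad S_y(t)\le e^{D+1}t^{p_y-1}.\tag{5}$$

In the same way, the coefficients of $\exp\sum_k(1-q_y(k))\zeta^k/k$ are nonnegative, and those of degree at most $t$ sum to at most $e^{D+1}t^{1-p_y}$. The product of this series with (4) is $1/(1-\zeta)$. Therefore

$$\Sigma_y(t)\ge e^{-D-1}t^{p_y}.\tag{6}$$

The times at which nothing is stored form a possibly terminating renewal process. Its interarrival time $T$ satisfies $P\{T>t\}=\sum_yS_y(t)$ for $t\ge1$. Let $v_n$ be the probability of a renewal at time $n$, with $v_0=1$, and let $V(t)=\sum_{n=0}^tv_n$. Sum the identity $\sum_{j\le n}v_jP\{T>n-j\}=1$ over $0\le n\le2t$. This gives $V(t)\Sigma_y(t)\le2t+1$ for every $y$, so by (6),

$$V(t)\le\Gamma t^{1-p},\qquad 1\le t\le N.\tag{7}$$

We also need a bound on the individual $v_n$. Let $f_j=P\{T=j\}$ and $b_j=jf_j$, so that $b_1=0$. While an observation of class $y$ and rank $u$ is stored, the probability of a renewal at the next step is $\int_0^u(1-\eta_y)$. Until that renewal, $y$ is fixed and $u$ can only decrease. Hence $f_2\ge f_3\ge\cdots$, and by (5),

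$$b_j\le2P\{T>\lfloor j/2\rfloor\}\le\Gamma j^{p-1},\qquad2\le j\le N.$$

Let $B=\max_{1\le n\le N}n^pv_n$ and $0<\delta\le1/2$. For $1\le m\le N$, split the convolution at $j=\delta m$ to get

$$(b*v)_m\le\Gamma\,\frac{(\delta m)^p}{p}\,B\Big(\frac m2\Big)^{-p}+\Gamma(\delta m)^{p-1}V(m)\le2M\Gamma\delta^{1/M}B+\frac{\Gamma^2}{\delta}.$$

Differentiation of $\sum v_n\zeta^n=(1-\sum f_j\zeta^j)^{-1}$ shows that $nv_n=(b*v*v)_n$. With (7), this yields

$$B\le2M\Gamma^2\delta^{1/M}B+\Gamma^3/\delta.$$

The choice $\delta=(4M\Gamma^2)^{-M}$ gives $B\le2\Gamma^3(4M\Gamma^2)^M$.

The probability that an observation of class $y$ is stored at time $N$ is $\sum_{t=1}^Nv_{N-t}S_y(t)$. Splitting at $t=N/2$ and using (5) and (7), we bound it by $(2B\Gamma+2\Gamma^2)N^{p_y-p}$. The probability that nothing is stored is at most $BN^{-p}$. Thus, for a constant $C\ge1$ depending only on $M$,

$$P\{g_N(x)=y\}\le e^{C(1+D)}N^{-(p-p_y)}.$$

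Since $w\min(1,e^{a-w})\le a$ for $w\ge0$ and $a\ge1$,

$$(p-p_y)P\{g_N(x)=y\}\le C(1+D)/\log N.$$

Now sum over $y$, integrate over $x$, and use (1). Q.E.D.

## 3. Lower Bounds for One Register

From now on $M=2$. For $0<a<1$, let $P_a$ be the distribution under which $X$ has law $\mu$, $Y$ is independent of $X$, and $P\{Y=1\}=a$. It belongs to every $\mathcal P_\Lambda$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $\mu$, every one-register rule with $s$ states, and every $N\ge2$, there exist $a$ and $n\ge N$ such that, under $P_a$,*

$$E\{L_n\}-L^*\ge\frac{c}{s^5\log N}.$$

**Theorem 3.** *For every $\mu$ and $x$, no one-register rule satisfies both $g_N(x)\to1$ a.s. under $P_{2/3}$ and $g_N(x)\to2$ a.s. under $P_{1/3}$. In particular, if $\mu$ has an atom, then $L_N\to L^*$ a.s. fails for at least one of these two distributions.*

*Remarks.* (i) By Theorems 1 and 2, for each fixed $s\ge3$ the infimum over one-register rules of $\sup_{n\ge N}\sup_{\mathcal P_\Lambda}(E\{L_n\}-L^*)$ is of exact order $1/\log N$. The supremum over $n\ge N$ is customary for finite-state rules (Berg, Ordentlich, and Shayevitz, 2023).

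(ii) The rule in Theorem 2 may be designed for the given $N$. A polynomial rate therefore requires the number of states to grow like a power of $N$.

We use the forest formula for absorption probabilities (Freidlin and Wentzell, 1984, Chapter 6, Section 3).

**Lemma 2.** *Consider a finite Markov chain with $n$ nonabsorbing states, from each of which absorption is possible. Each absorption probability is a ratio of two homogeneous polynomials of degree $n$, with fixed nonnegative coefficients, in the off-diagonal transition probabilities. Hence, if these are multiplied by factors in $[e^{-\delta},e^\delta]$, the absorption probability is multiplied by a factor in $[e^{-2n\delta},e^{2n\delta}]$.*

By at most doubling $s$, we may suppose that the register starts with an extra independent observation, which the rule disregards until its first write. Under $P_a$, the state $i$ and the stored rank $u$ then form a Markov chain whose law depends on neither $x$ nor $\mu$.

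A write is *downward* ($\sigma=-1$) or *upward* ($\sigma=+1$). Given the past, the direction, and the new state, the new rank is uniform on $(0,u)$ or $(u,1)$, respectively. Write $\ell_\sigma(u)$ for the length of this interval. A *period* runs from one write, or from the start, to the next write. During a period $u$ is constant, so the rule is a finite Markov chain. Its transition probabilities are fixed nonnegative combinations of the four numbers $a\ell_\sigma(u)$ and $(1-a)\ell_\sigma(u)$.

*Proof of Theorem 2.* Before each observation, stop with probability $1/(10N)$, independently of everything else. The number $\tau$ of observations read satisfies $E\{\tau+1\}=10N$ and $P\{\tau<N\}\le0.1$.

Put $\epsilon=1/(32s)$ and $J=\lceil\epsilon^{-1}\log(200N)\rceil$. Divide $(0,1)$ into the $2J$ inner cells

$$\Big\{u:\ j\epsilon\le\log\frac{u}{1-u}<(j+1)\epsilon\Big\},\qquad -J\le j<J,$$

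and two end cells. The end cells have total length at most $1/(100N)$, so the register visits one before stopping with probability at most $0.1$. On an inner cell $I$, both $u$ and $1-u$ vary by a factor of at most $e^\epsilon$, and

$$|I|\le2\epsilon\,\ell_\sigma(u),\qquad u\in I,\ \sigma=\pm1.\tag{8}$$

Observe the rule only at the start, when the rank changes cell, and when it stops. On entering a cell, the rank is uniform on that cell, whatever the past. The observed pairs (state, cell) therefore form a finite Markov chain, in which we make stopping and the end cells absorbing. It has $2Js$ nonabsorbing states. We compare its transition probabilities for the two values $a=(1\pm\Delta)/2$, where $0<\Delta\le1/(9s)$.

Let $H(i,u;j,\sigma)$ be the probability that a period begun at $(i,u)$ ends with a write in direction $\sigma$ leading to state $j$. Let $H(i,u;j,\dagger)$ be the probability that it ends by stopping in state $j$. By Lemma 2, these quantities change by a factor of at most $e^{6s\Delta}$ between the two values of $a$. They change by a factor of at most $e^{2s\epsilon}$ as $u$ ranges over an inner cell.

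Fix one value of $a$ and one transition of the observed chain, starting from $(i_0,I)$. Write its probability as $Q=\sum_{k\ge0}Q_k$, where $k$ counts the intervening writes that stay in $I$. We claim that

$$\sum_{k\ge0}2^{k+1}Q_k\le2^{8s^2}Q,\tag{9}$$

however small $Q$ may be.

If the transition leads to $(j,I')$, with $I'$ lying in direction $\sigma$ from $I$, put $F(i,u)=H(i,u;j,\sigma)|I'|/\ell_\sigma(u)$. If it is a stop in state $j$, put $F(i,u)=H(i,u;j,\dagger)$. Describe the intervening writes by a word $w=((i_1,\sigma_1),\dots,(i_k,\sigma_k))$. Its contribution to $Q_k$ is the average, over $(u_0,\dots,u_k)\in I^{k+1}$, of

$$F(i_k,u_k)\prod_{m=1}^kH(i_{m-1},u_{m-1};i_m,\sigma_m)\,\frac{|I|}{\ell_{\sigma_m}(u_{m-1})}\,\mathbf 1\{\sigma_m(u_m-u_{m-1})>0\}.$$

Let $\pi(w)$ be this expression with the indicators deleted and every $u_m$ replaced by the midpoint of $I$. The replacement changes each of the $k+1$ factors by a factor of at most $e^{(2s+1)\epsilon}\le2$. The indicators allow at least one ordering of $u_0,\dots,u_k$. So the contribution of $w$ lies between $2^{-k-1}\pi(w)/(k+1)!$ and $2^{k+1}\pi(w)$.

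Let $\pi^*$ be the largest $\pi(w)$ among words of length less than $s$. Then

$$Q\ge2^{-s}\pi^*/s!.$$

Erasing the loops of $i_0,\dots,i_k$ turns any word into one of length less than $s$ with the same final state. By (8), each erased factor is at most $2\epsilon$, so $\pi(w)\le(2\epsilon)^{k-s}\pi^*$. There are $(2s)^k$ words of length $k$, whence

$$Q_k\le2(16s)^s4^{-k}\pi^*.$$

The left side of (9) is therefore at most $8(32s)^ss!\,Q\le2^{8s^2}Q$, as claimed.

Let $Q'$ be the probability of the same transition under the other value of $a$. Since $Q_k$ involves $k+1$ periods and $e^6<2^9$, Jensen's inequality and (9) give

$$Q'\le\sum_k2^{9s\Delta(k+1)}Q_k\le2^{72s^3\Delta}Q.$$

The same holds with $Q$ and $Q'$ exchanged. Take $\Delta=1/(288Js^4)$. By Lemma 2, the absorption probabilities of the two observed chains differ by a factor of at most 2.

Write $P_\pm$ for $P_{(1\pm\Delta)/2}$. Under $P_+$, absorption by stopping has probability at least $0.9$. Hence $P_+\{g_\tau=2\}+P_-\{g_\tau=1\}\ge0.45$. The event $\tau<N$ accounts for at most $0.2$ of this sum. Since $\tau$ is independent of the data, some $n\ge N$ satisfies

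$$P_+\{g_n=2\}+P_-\{g_n=1\}\ge1/4.$$

By (1), $E\{L_n\}-L^*\ge\Delta/8$ for one of the two distributions. Finally, $J=O(s\log N)$. Q.E.D.

*Proof of Theorem 3.* There is no stopping in this proof. Suppose that both limits hold. Which transitions between states are possible depends on neither $a$ nor $u$. By the assumption on $P_{1/3}$, every accessible state thus leads to a state with label 2 in at most $s$ steps. Under $P_{2/3}$, the probability of following such a path is bounded below when $u$ lies in a compact subset of $(0,1)$: require each new rank to fall in the middle third of the prescribed side.

Under $P_{2/3}$, label 2 occurs only finitely often. The conditional Borel–Cantelli lemma therefore shows that $\min(u,1-u)\to0$ a.s. A write into the longer of $(0,u)$ and $(u,1)$ lands in $[1/4,3/4]$ with probability at least $1/4$, so there are a.s. only finitely many such writes. Exchanging $u$ and $1-u$ if necessary, we find a set of states $\mathcal B$ for which the following event has positive $P_{2/3}$-probability:

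- the label is eventually 1;
- all but finitely many writes are downward, and $u\to0$;
- $\mathcal B$ is the set of states in which infinitely many periods begin.

Call a period *good* if the label is 1 throughout and the period ends with a downward write leading into $\mathcal B$. Let $\beta_a(i,u)$ be the probability that a period begun at $(i,u)$ is not good. This is an absorption probability, once we make absorbing all states from which a good period cannot be completed. By Lemma 2 it is a rational function of $u$, and $\beta_{1/3}\le4^s\beta_{2/3}$.

On the event above, all but finitely many periods are good. By the conditional Borel–Cantelli lemma, the values of $\beta_{2/3}$ at the beginnings of the periods are a.s. summable on that event. Hence $\liminf_{u\to0}\beta_{2/3}(i,u)=0$ for each $i\in\mathcal B$. A bounded rational function on $(0,1)$ with this property is at most a constant times $u$. Consequently

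$$\beta_{1/3}(i,u)\le Cu,\qquad i\in\mathcal B.$$

Now run the rule under $P_{1/3}$ from $(i,u)$, with $i\in\mathcal B$ and $u<1/(4C)$. Each downward write halves the expected rank. The probability that some period fails to be good is thus at most $\sum_{k\ge0}C2^{-k}u<1/2$. Such pairs $(i,u)$ are reached in finite time with positive probability under $P_{2/3}$, and hence under $P_{1/3}$. So under $P_{1/3}$ the label is eventually 1 with positive probability, a contradiction. The last assertion follows from (1) by taking $x$ to be an atom. Q.E.D.

## 4. Strong Convergence with Two Registers

Call the registers the *pivot* and the *scratch* register. One bit of the state records which is which. An observation is *close* if it is nearer than the pivot. A *$j$-test* reads $j$ fresh observations and succeeds if all are close. A fair coin can be tossed by comparing two fresh observations with the help of the scratch register. Fix an integer $A\ge1$.

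**Rule II.** Store the first observation as the pivot. The decision at any time is the current *guess*, initially class 1. Repeat the following round forever.

(a) Make a 2-test and toss five coins. If the test succeeds and all coins show heads, reverse the guess and end the round.

(b) Alternately read one *candidate* observation and make a $d$-test, until $A+1$ tests have succeeded. Keep the nearest candidate in the scratch register. Its class is the *vote*.

(c) Read new candidates up to and including the first close one, and then make a 1-test. Repeat this until three tests have succeeded. If the vote equals the guess, keep the farthest close candidate in the scratch register. Otherwise keep the nearest candidate that is not close. The candidate kept, if there is one, becomes the pivot.

The number of states depends only on $A$ and $d$.

**Theorem 4.** *Let $M=2$. For every $A\ge1$, $d\ge1$, and every distribution of $(X,Y)$, Rule II satisfies $L_N\to L^*$ a.s. If $d\ge2$ and $A\ge(36\Lambda)^d$, then for all distributions in $\mathcal P_\Lambda$ and all $N\ge1$,*

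$$E\Big\{\sup_{n\ge N}(L_n-L^*)\Big\}\le CN^{-1/(d+2)},\tag{10}$$

*where $C$ depends only on $A$ and $d$.*

*Remarks.* (i) Step (b) is one block of the Devroye–Wise procedure. If the pivot has rank $u$, the block has length of order $u^{-d}$, and step (c) changes $1/u$ by an amount of order one. Thus $1/u$, which the rule never reads, serves both as the vote total and as the schedule of block lengths.

(ii) For $d=1$, the proof gives the rate $N^{-1/4}$, which is slower than the minimax rate $N^{-1/3}$. We leave open the best rate for $d=1$ and the extension of Theorem 4 to $M>2$.

*Proof of Theorem 4.* Fix $x$ such that Lemma 1 holds and $\Delta=|p_1(x)-p_2(x)|>0$. Points with $\Delta=0$ do not contribute to (1). Let $u$ be the rank of the pivot and put $z=1/u$. Let $\sigma=+1$ if the guess is the Bayes class and $\sigma=-1$ otherwise. The values $(\sigma_n,z_n)$ after $n$ rounds form a Markov chain. A round is a reversal with probability $u^2/32$, and otherwise we call it a *move*.

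We first compute the increment of $z$ in a move. The number $G$ of close candidates in (c) is determined by the tests, and

$$P\{G=g\}=\binom{g-1}2u^3(1-u)^{g-3},\qquad g\ge3.$$

Direct summation gives the familiar identities of inverse binomial sampling,

$$E\{G\}=\frac3u,\qquad E\Big\{\frac2{G-1}\Big\}=u,\qquad E\Big\{\frac2{(G-1)(G-2)}\Big\}=u^2.\tag{11}$$

Given $G$, let $\xi$ be distributed as the maximum of $G$ independent uniform variables on $(0,1)$.

If the vote equals the guess, the new rank is distributed as $u\xi$. The increase $z(1/\xi-1)$ has mean $zE\{1/(G-1)\}=1/2$ and second moment $z^2E\{2/((G-1)(G-2))\}=1$.

Suppose that the vote differs from the guess. Given $G$, no candidate has rank in $(u,v)$ with probability $(u/v)^G$, for $u<v\le1$. The decrease of $z$ is therefore distributed as $z(1-\xi)\mathbf 1\{\xi>u\}$. Its second moment is at most 1, since $1-\xi\le1/\xi-1$. Write its mean as $\frac12-2h$. Then $h\le1/4$, and

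$$2h=zE\Big\{\frac2{G^2-1}\Big\}+zE\big\{(1-\xi)\mathbf 1\{\xi\le u\}\big\}.$$

By Jensen's inequality and (11), the first term lies between $2u/9$ and $u$. The second lies between $0$ and $u^2$. Thus

$$u/9\le h\le u.\tag{12}$$

Let $(1+\Delta(u))/2$ be the probability that the vote is the Bayes class $y^*$. It equals $E\{q_{y^*}(l)\}$, where $l$ is the number of candidates in (b). As in (11), $E\{1/l\}\le E\{1/(l-1)\}=u^d/A$. The increment of $z$ in a move has second moment at most 1 and mean

$$m_\sigma=h+\sigma\big(\tfrac12-h\big)\Delta(u).\tag{13}$$

**Lemma 3.** *Let $K\ge1$ and $0<\gamma\le1$, and suppose that $m_+\ge\gamma$ whenever $z\ge K/2$. From any state with $\sigma=+1$ and $z\ge K$, the probability that a reversal ever occurs is at most $5/(K\gamma)$.*

*Proof of Lemma 3.* Run the chain with reversals suppressed, and let $W_n$ be the martingale part of $z_n-z_0$. Its increments have variance at most 1. By the Hájek–Rényi inequality for martingales (Chow, 1960),

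$$P\{|W_n|\ge(K+\gamma n)/2\text{ for some }n\}\le4\sum_{n\ge1}(K+\gamma n)^{-2}\le\frac4{K\gamma}.$$

Outside this event, induction gives $z_n\ge(K+\gamma n)/2$ for all $n$. The reversal probabilities along such a path sum to $\sum_{n\ge0}z_n^{-2}/32\le1/(K\gamma)$. Q.E.D.

We now prove strong consistency. By Lemma 1, $\Delta(u)\to\Delta$ as $u\to0$. Put $\gamma=\Delta/4$. By (12) and (13), we can choose $K\ge10/\gamma$ so that $\sigma m_\sigma\ge\gamma$ for $z\ge K/2$. Let $\mathcal G=\{\sigma=+1,\ z\ge K\}$. From $\mathcal G$, the guess stays correct forever with probability at least $1/2$.

On $\{\sigma=-1,\ z\ge K\}$, the positive process $z_n$ has drift at most $-\gamma/2$. The chain therefore leaves this set a.s., entering either $\mathcal G$ or $\{z<K\}$.

From $\{z<K\}$, the chain enters $\mathcal G$ within two rounds with probability bounded away from zero. Indeed, a reversal, if needed, has probability at least $K^{-2}/32$, and a move has probability at least $1/2$. A correct vote has probability at least $\inf_kq_{y^*}(k)$. This infimum is positive, because $q_{y^*}(k)$ has a positive limit, so that $\eta_{y^*}$ is not a.e. zero and every $q_{y^*}(k)$ is positive. Lastly, $P\{G=3,\ \xi\le1/K\}\ge K^{-6}$.

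So the event that $\sigma_n=+1$ eventually has probability bounded away from zero, uniformly in the starting state. By Lévy's zero-one law it has probability one. Every round ends a.s., so $g_N(x)=y^*$ for all large $N$, a.s. As in Devroye and Wise (1980), Fubini's theorem and dominated convergence in (1) give $L_N\to L^*$ a.s.

We turn to (10), and assume that (2) holds at $x$. By Jensen's inequality,

$$|\Delta(u)-\Delta|\le2\Lambda A^{-1/d}u\le u/18.$$

Since $1/4\le\frac12-h\le1/2$, (12) and (13) give

$$m_+\ge\frac\Delta4+\frac u{12},\qquad -m_-\ge\frac\Delta4-2u.\tag{14}$$

Define $\Phi=63z$ when $\sigma=+1$ and $\Phi=-z$ when $\sigma=-1$. Reversals contribute $-64\sigma z\cdot u^2/32=-2\sigma u$ to the drift of $\Phi$. By (14), moves contribute at least $\frac{63}2(\Delta/4+u/12)$ when $\sigma=+1$, and at least $\Delta/8-2u$ when $\sigma=-1$. Hence, in every state,

$$E\{\Phi_{n+1}-\Phi_n\mid\sigma_n,z_n\}\ge\Delta/8.\tag{15}$$

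Now put $K=N^{1/(d+2)}$. By (1), it suffices to show that

$$P\{g_n(x)\ne y^*\text{ for some }n\ge N\}\le\frac C{K\Delta}.\tag{16}$$

We may assume that $K\Delta\ge16$. Since $P\{z_0>K/2\}=2/K$, we may also condition on a value $z_0\le K/2$.

Let $\tau$ be the first $n$ with $z_n\ge K$. For fixed $n$, put $t=E\{\tau\wedge n\}$. The sum of the squared increments of $z$ up to $\tau\wedge n$ has mean at most $t$, so $E\{z_{\tau\wedge n}\}\le K+\sqrt t$. By (15),

$$t\Delta/8\le63(K+\sqrt t)+K.$$

Solving for $t$ and letting $n\to\infty$, we find

$$E\{\tau\}\le CK/\Delta.\tag{17}$$

The event in (16) requires one of the following four events, and each has probability at most $C/(K\Delta)$.

1. *More than $N$ observations are read by the end of round $\tau$.* A round begun at $z<K$ reads on average at most $12+(A+1)(d+1)z^d+3z(z+1)$ observations. This is at most $CK^d$ because $d\ge2$. Apply (17) and Markov's inequality, with $N=K^{d+2}$.

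2. *One of the first $\tau$ rounds is a reversal at a level $z>K/2$.* The expected number of such reversals is at most $E\{\tau\}/K^2$.

3. *Event 2 does not occur, but $\sigma_\tau=-1$.* Let $\nu$ be the last $n<\tau$ with $z_n\le K/2$. Then $\sigma_n=-1$ for $\nu<n\le\tau$. By (14) and $K\Delta\ge16$, the drift of $z$ is nonpositive for $\nu<n<\tau$, and at $n=\nu$ it is at most $1/2$. The martingale part of $z$ thus rises by at least $K/4$ between $\nu$ and $\tau$, so its absolute value reaches $K/8$ by time $\tau$. By Doob's inequality, this has probability at most $64E\{\tau\}/K^2$.

4. *We have $\sigma_\tau=+1$, and a reversal occurs later.* Apply Lemma 3 with $\gamma=\Delta/4$.

This proves (16), and with it Theorem 4. Q.E.D.
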